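\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}

\title{Horizon Dependence of Fully Coupled FBS$\Delta$Es:\\ Universality and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under domination-monotonicity conditions, a fully coupled forward-backward stochastic difference equation (FBS$\Delta$E) has a unique solution on every horizon. We ask how this solution can vary with the horizon when the coefficients are constant. We consider Hamiltonian systems of linear-quadratic (LQ) problems with one scalar multiplicative noise. Even for positive definite weights and mean-square stable dynamics, the sign of a component of $y_0$ can follow the orbit of any polynomial map with rational coefficients, slowed down by a fixed factor. Hence, for one fixed system with the terminal weight as input, it is undecidable whether this component is positive on every horizon. Unique solvability on every horizon is undecidable if one allows a non-monotone scalar nonlinearity in the initial coupling. The same holds if solvability is required for all terminal maps with a given negative monotonicity bound. For a horizon given in unary, the sign problem is PosSLP-complete, and non-uniqueness under a linear initial coupling is equivalent to polynomial identity testing. We also construct a stable system for which the condition ``energy-to-peak gain at most one'' on the output matrix is neither decidable nor semialgebraic. The dimensions are large, and the results concern exact decisions rather than approximation.
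\end{abstract}

\noindent\textbf{Key words:} forward-backward stochastic difference equations; domination-monotonicity conditions; Riccati recursion; LQ problem; undecidability.

\section{Introduction}

Nonlinear backward stochastic differential equations go back to \citet{PP}. Once such an equation is coupled with a forward one, Lipschitz continuity no longer ensures a solution on a long interval. The monotonicity conditions of \citet{HP} and \citet{PW}, and the domination-monotonicity conditions of \citet{Yu}, supply the missing structure. \citet{NMLT} carried the latter conditions over to forward-backward stochastic difference equations (FBS$\Delta$Es) driven by a scalar martingale difference sequence. They proved unique solvability and applied it to linear-quadratic (LQ) control.

These conditions place no restriction on the horizon $N$. One set of constant coefficients therefore produces a sequence of solutions, one for each $N$. This paper asks what that sequence can look like. It also asks whether solvability for all $N$ can still be tested when a boundary map loses its monotonicity.

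Here is an example. A planner controls the state
\begin{equation}\label{state}
x_{k+1}=Ax_k+Bu_k+(Cx_k+Du_k)w_k,\qquad x_0=\xi,
\end{equation}
and pays
\begin{equation}\label{cost}
J_N^G(\xi;u)=\E\Big[\sum_{k=0}^{N-1}\big(\langle Qx_k,x_k\rangle+\langle Ru_k,u_k\rangle\big)+\langle Gx_N,x_N\rangle\Big]
\end{equation}
with positive definite weights. She must first choose between two initial states, and she knows only that $N$ will be large. She would like to compute a horizon beyond which the better choice no longer changes. We show that no algorithm does this, even for stable dynamics and under the promise that the choice changes at most once.

The FBS$\Delta$E that we study is the associated Hamiltonian system with general boundary couplings:
\begin{equation}\label{fb}
\left\{\begin{aligned}
x_{k+1}&=Ax_k+Bu_k+(Cx_k+Du_k)w_k,\\
y_k&=A\T y'_{k+1}+C\T z'_{k+1}+Qx_k,\\
u_k&=-R^{-1}(B\T y'_{k+1}+D\T z'_{k+1}),\qquad 0\le k<N,\\
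x_0&=\Lambda(y_0),\qquad y_N=\Phi(x_N),
\end{aligned}\right.
\end{equation}
where $y'_{k+1}=\E[y_{k+1}\mid\F_{k-1}]$ and $z'_{k+1}=\E[y_{k+1}w_k\mid\F_{k-1}]$. If $y_{k+1}=Px_{k+1}$, then $y'_{k+1}$ and $z'_{k+1}$ each contain a copy of $P$. Our constructions use the noise to duplicate $P$, and the control to multiply entries of different copies.

The results relate to earlier work as follows.
\begin{itemize}
\item[(i)] \citet{NMLT} obtain existence, uniqueness and estimates for each finite horizon. \citet{MLM} and \citet{CZ} give sufficient conditions on the infinite horizon. Theorem~\ref{univ} works inside the domination-monotonicity class. For linear systems \eqref{fb} with rational data, it identifies the possible sign patterns of $N\mapsto y_0$, up to a slowing of time: they are those of polynomial orbits.

\item[(ii)] For a given horizon, exact Riccati criteria are known for linear FBS$\Delta$Es \citep{XZX,JL} and for indefinite LQ problems \citep{ACZ}. Theorem~\ref{cplx} determines the complexity of the exact test for \eqref{fb}. Theorems~\ref{undec} and~\ref{gain} show that no algorithmic criterion covers all horizons once either boundary map may be non-monotone.

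\item[(iii)] Undecidability is known for switched linear systems \citep{BT} and for saturated ones \citep{BBKT}. Our state equation is linear and time-invariant, the control is unconstrained and has a positive definite weight, and the diffusion does not depend on the control.

\item[(iv)] The recent preprint \citet{Pos} proves that positivity is undecidable for polynomial maps. Lemma~\ref{mach} is a variant of that theorem, and we claim no priority for it. What is new here, to our knowledge, is the realization of polynomial dynamics by regular stochastic Riccati recursions, together with its consequences. Expressing arithmetic through Schur complements is a classical idea of realization theory; see \citet{HMV}. \citet{TV} reduced the comparison of arithmetic circuits to semidefinite programming.
\end{itemize}

Section~\ref{pre} fixes notation and proves two preliminary lemmas. Section~\ref{main} contains the universality theorem and its algorithmic consequences. Section~\ref{lq} treats two LQ problems, one with a positive and one with a negative terminal weight. Section~\ref{con} concludes.

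\section{Notations and Preliminaries}\label{pre}

Let $(w_k)_{k\ge0}$ be real random variables. Put $\F_k=\sigma(w_0,\dots,w_k)$, let $\F_{-1}$ be trivial, and assume
\[
\E[w_k\mid\F_{k-1}]=0,\qquad \E[w_k^2\mid\F_{k-1}]=1 .
\]
All results hold for every such noise. The variables $x_k,y_k\in\R^n$ and $u_k\in\R^m$ are square integrable and $\F_{k-1}$-measurable. The Hilbert space of controls $(u_0,\dots,u_{N-1})$ is denoted by $\mathbb U$. We identify a symmetric matrix $P$ with the form $P[x]=\langle Px,x\rangle$. The standard basis vectors are $e_1,e_2,\dots$, and $F^t$ is the $t$-th iterate of a map $F$.

\begin{ass}\label{a1}
The matrices $A,B,C,D,Q,R$ are constant and deterministic, with $Q\ge0$ and $R>0$. The map $\Lambda$ is deterministic and Lipschitz. The map $\Phi$ is uniformly Lipschitz, and each $\Phi(x)$ is square integrable and $\F_{N-1}$-measurable.
\end{ass}

For symmetric $P$ put
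\begin{gather*}
\mathcal Q_P(x,u)=Q[x]+R[u]+P[Ax+Bu]+P[Cx+Du],\\
H(P)=R+B\T PB+D\T PD,\qquad L(P)=B\T PA+D\T PC .
\end{gather*}
A \emph{Riccati sequence} from $G$ consists of symmetric matrices $P_0=G,P_1,\dots$ such that, for some matrices $\Theta_t$,
\begin{equation}\label{ric}
\mathcal Q_{P_t}(x,u)=P_{t+1}[x]+H(P_t)[u-\Theta_tx]\qquad\text{for all }x,u .
\end{equation}
If $H(P_t)>0$, then $\Theta_t=-H(P_t)^{-1}L(P_t)$ and $P_{t+1}[x]=\min_u\mathcal Q_{P_t}(x,u)$. We call $G$ \emph{$N$-regular} if this is the case for all $t<N$. Every $G\ge0$ is $N$-regular for every $N$.

Taking expectations in \eqref{ric} along \eqref{state} and summing gives
\begin{equation}\label{sq}
J_N^G(\xi;u)=P_N[\xi]+\E\sum_{k=0}^{N-1}H(P_{N-1-k})[u_k-\Theta_{N-1-k}x_k].
\end{equation}
Suppose that the sequence is defined up to some $t<N$, and let $e\in\R^m$. Consider the control that vanishes before time $N-1-t$, equals $e$ at that time, and equals $\Theta_{N-1-k}x_k$ at later times $k$. The same summation shows that it has cost
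\begin{equation}\label{spike}
J_N^G(0;u)=H(P_t)[e].
\end{equation}

The first lemma collects standard facts.

\begin{lem}\label{std}
Let Assumption~\ref{a1} hold, and let $G$ be symmetric.
\begin{itemize}
\item[(i)] Suppose that $J_N^G(0;\cdot)$ is coercive on $\mathbb U$, that $\Lambda\equiv\xi$, and that
\begin{equation}\label{low}
\langle\Phi(x)-\Phi(\bar x),x-\bar x\rangle\ge G[x-\bar x]\qquad\text{for all }x,\bar x.
\end{equation}
Then \eqref{fb} has a unique solution.
\item[(ii)] If $G$ is $N$-regular, then $J_N^G(0;\cdot)$ is coercive. For $\Lambda\equiv\xi$ and $\Phi(x)=Gx$, the solution has $y_0=P_N\xi$.
\item[(iii)] If $J_N^G(0;\cdot)$ takes a negative value, then for some $\theta\in(0,1]$ the system \eqref{fb} with $\Lambda\equiv0$ and $\Phi(x)=\theta Gx$ has a nonzero solution.
\end{itemize}
\end{lem}

\begin{proof}
(i) Given $u\in\mathbb U$, solve \eqref{state} and then the backward equation with $y_N=\Phi(x_N)$. Put $(\mathcal Tu)_k=Ru_k+B\T y'_{k+1}+D\T z'_{k+1}$. The map $\mathcal T$ is Lipschitz on $\mathbb U$, and its zeros correspond to the solutions of \eqref{fb}. Let hats denote differences for two controls. Summing the increments of $\E\langle\hat x_k,\hat y_k\rangle$ yields
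\[
\langle\widehat{\mathcal Tu},\hat u\rangle_{\mathbb U}
=\E\sum_{k<N}\big(Q[\hat x_k]+R[\hat u_k]\big)+\E\langle\hat y_N,\hat x_N\rangle\ge J_N^G(0;\hat u).
\]
Thus $\mathcal T$ is strongly monotone, and $u\mapsto u-\tau\mathcal Tu$ is a contraction for small $\tau>0$.

(ii) For $\xi=0$, the linear map $u\mapsto(u_k-\Theta_{N-1-k}x_k)_k$ has a bounded inverse. So \eqref{sq} gives coercivity. Substitution shows that $u_k=\Theta_{N-1-k}x_k$ and $y_k=P_{N-k}x_k$ solve \eqref{fb}.

(iii) The set of $\theta$ for which $\theta G$ is $N$-regular is open and contains $0$. By (ii) it does not contain $1$. Let $\theta$ be the least positive number outside it. By continuity, $J_N^{\theta G}(0;\cdot)\ge0$. Also by continuity, the first $H(P_t)$ from $\theta G$ that fails to be positive definite is singular. Take $e\ne0$ in its kernel. By \eqref{spike}, some $u\neq0$ has zero cost.

For $\xi=0$ and $\Phi(x)=\theta Gx$, the summation in (i), applied bilinearly, identifies $\mathcal T$ with the self-adjoint operator of the nonnegative form $J_N^{\theta G}(0;\cdot)$. Hence $\mathcal Tu=0$.
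\end{proof}

The second lemma is our source of undecidability. A FRACTRAN program is a finite list of positive rationals. One step multiplies the current positive integer by the first entry that gives an integer, and the program halts if there is no such entry. There is a program whose set $\K$ of halting inputs is undecidable \citep{Con}. We fix this program.

\begin{lem}\label{mach}
There are a polynomial map $F_*$ of $\R^3$ with rational coefficients and a computable sequence of rational points $z_\nu\in(0,1]^3$, $\nu\ge1$, with the following properties.
\begin{itemize}
\item[(i)] If $\nu\notin\K$, the orbit of $z_\nu$ stays in $(0,1]^3$.
\item[(ii)] If $\nu\in\K$, it stays in $(0,1]^3$ up to some time, and afterwards its first coordinate is always less than $-2$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: a two-counter machine.} Let $b$ be a common denominator of the program. Whether it halts at an integer $a$ depends only on $j=a\bmod b$. If it does not halt, the next integer is $c_ja/b$, where $c_j$ is a positive integer.

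The machine has counters $(n_1,n_2)$ and states ${\uparrow}j$, ${\downarrow}j$ and \emph{stop}. Here $j\in\Z/b$, and ${\downarrow}j$ exists only for non-halting $j$. The rules are as follows.
\begin{itemize}
\item In ${\uparrow}j$ with $n_2>0$: add $(1,-b)$ and go to ${\uparrow}(j+1)$.
\item In ${\uparrow}j$ with $n_2=0$: go to stop if $j$ is halting. Otherwise add $(-1,c_j)$ and go to ${\downarrow}j$.
\item In ${\downarrow}j$ with $n_1>0$: add $(-1,c_j)$ and stay.
\item In ${\downarrow}j$ with $n_1=0$: add $(1,-b)$ and go to ${\uparrow}1$.
\end{itemize}
The stop state is absorbing. Started in ${\uparrow}(\nu\bmod b)$ with counters $(\nu,0)$, the machine stops if and only if $\nu\in\K$. Before it stops, the two counters vanish alternately. Between two consecutive such times, both are strictly monotone.

\emph{Step 2: the map.} Code stop by $-3$, and the other states by distinct rationals in $[1/3,2/3]$. Choose $\delta_0\in(0,1/4]$ so that the intervals $[q-\delta_0,q+\delta_0]$ around the codes $q$ are disjoint. Put $I_0=[0.3,0.9]$ and $I_1=[0,1/4]$. A counter value $n$ will be represented by a number close to $\frac12 4^{-n}$. Accordingly, the disjoint boxes
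\[
[q-\delta_0,q+\delta_0]\times I_{a_1}\times I_{a_2},\qquad a_1,a_2\in\{0,1\},
\]
record a state and which counters are zero ($a_i=0$). Write their points as $(\zeta,\rho_1,\rho_2)$.

On each box let $\varphi^*$ be the code of the next state. If that state is stop, put $m_1^*=m_2^*=1/8$. Otherwise let $d_i$ be the increment of counter $i$, and put
\[
m_i^*=4^{-d_i}\ \text{ if }a_i=1,\qquad m_i^*=4^{-d_i}/(2\rho_i)\ \text{ if }a_i=0 .
\]
Let $\eta=\delta_0/3\le1/12$ and $\Delta=|\zeta-q|+\rho_1+\rho_2$, so that $\Delta<3$ on each box. There are rational polynomials $\varphi,m_1,m_2$, with $m_i>0$ on the boxes, such that on every box
\begin{equation}\label{app}
|\varphi-\varphi^*|\le\eta\Delta,\qquad|\log(m_i/m_i^*)|\le\eta\Delta .
\end{equation}
To obtain them, extend the starred functions smoothly and approximate them in $C^1$ on a large cube. Then add small Lagrange polynomials in $\zeta$ to make the values at the points $(q,0,0)$ exact. On the boxes containing these points, \eqref{app} follows from the mean value theorem. On the other boxes $\Delta\ge0.3$, so uniform approximation suffices.

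Put $F_*=(\varphi,\rho_1m_1,\rho_2m_2)$ and $z_\nu=(q_0,\frac124^{-\nu},\frac12)$, where $q_0$ codes the initial state.

\emph{Step 3: tracking.} We claim that, as long as the state $q_t$ of the machine is not stop,
\[
|\zeta_t-q_t|\le\delta_0,\qquad \rho_{i,t}=\tfrac124^{-n_{i,t}}\exp(\epsilon_{i,t}),\qquad|\epsilon_{i,t}|\le\tfrac12 .
\]
These bounds put the orbit in the correct box and in $(0,1]^3$. They hold at time $0$ with zero errors. Suppose that they hold up to time $t$. By \eqref{app}, $|\zeta_{t'+1}-q_{t'+1}|\le\eta\Delta_{t'}\le\delta_0$ for $t'\le t$.

Let $t_0\le t$ be the last time at which counter $i$ was zero, or $t_0=0$ if there is none. The definition of $m_i^*$ erases the previous error at a zero. Hence, unless $q_{t+1}$ is stop,
\[
|\epsilon_{i,t+1}|\le\eta\Sigma,\qquad\text{where }\Sigma=\sum_{t'=t_0}^t\Delta_{t'} .
\]
The interval $[t_0,t]$ is covered by two stretches on which both counters are strictly monotone. So the sum of $\rho_{1,t'}+\rho_{2,t'}$ over it is at most $4\cdot0.9\cdot\frac43<5$. Therefore $\Sigma\le\delta_0+\eta\Sigma+5$, which gives $\Sigma\le6$ and $|\epsilon_{i,t+1}|\le1/2$. This proves the claim.

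Finally, by \eqref{app}, any box whose next state is stop is mapped into $[-3-\delta_0,-3+\delta_0]\times I_1\times I_1$. The latter box is itself of this kind, so it is invariant.
\end{proof}

\section{FBS$\Delta$Es with Domination-Monotonicity Conditions}\label{main}

Let Assumption~\ref{a1} hold, and let $\Phi(x)=Gx$ with $G\ge0$. For constant $\Lambda$, system \eqref{fb} belongs to the domination-monotonicity class of \citet{NMLT}. By Lemma~\ref{std}, for $\Lambda\equiv e_1$ the second component of $y_0$ is $(P_N)_{12}$. For general $\Lambda$, the solutions of \eqref{fb} correspond one-to-one to the solutions of
\begin{equation}\label{fix}
x_0=\Lambda(P_Nx_0),\qquad x_0\in\R^n .
\end{equation}
We now state the main results.

\begin{thm}\label{univ}
\emph{(i)} Let $F$ be a polynomial map of $\R^d$ with rational coefficients. There are an integer $\ell\ge1$, integer matrices $A^0,B^0,C^0$, and a matrix $G(z)$, polynomial in $z\in\R^d$ with rational coefficients and positive definite for every $z$, with the following property. For all $\varepsilon,\delta>0$ and all $z$, the Riccati sequence from $G(z)$ for the data
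\begin{equation}\label{data}
(A,B,C,D)=(\varepsilon A^0,\delta B^0,\varepsilon C^0,0),\qquad Q=I,\quad R=I
\end{equation}
satisfies $P_Ne_3=e_3$ and
\[
\sgn(P_N)_{12}=\sgn\big(F^{\lceil N/\ell\rceil}(z)\big)_1\qquad\text{for all }N\ge1 .
\]
\emph{(ii)} Conversely, let $n\ge2$, and let $A,B,C,D$, $Q\ge0$, $R>0$, $G\ge0$ be rational. Then $\sgn(P_N)_{12}=\sgn(F^N(z))_1$ for all $N$, for some polynomial map $F$ with rational coefficients and some rational point $z$.
\end{thm}

Since $\varepsilon$ and $\delta$ are arbitrary, the uncontrolled system can be as strongly mean-square stable, and the coupling as weak, as one wishes.

\begin{thm}\label{undec}
There are fixed integer matrices $A^0,B^0,C^0$ and a computable sequence of rational matrices $G_\nu>0$ such that the following holds for the data \eqref{data}, any $\varepsilon,\delta>0$, and $\Phi(x)=G_\nu x$.
\begin{itemize}
\item[(i)] Let $\Lambda\equiv e_1$. The second component of $y_0$ is never zero and changes sign at most once as $N$ increases. It is positive for all $N$ if $\nu\notin\K$, and negative for all large $N$ if $\nu\in\K$.
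\item[(ii)] Let $\Lambda(y)=\tanh(\langle e_3-e_2,y\rangle)\,(e_1+e_3)$. If $\nu\notin\K$, then \eqref{fb} has exactly one solution for every $N$. If $\nu\in\K$, it has exactly three for every large $N$.
\end{itemize}
Thus positivity on every horizon in \emph{(i)}, and unique solvability on every horizon in \emph{(ii)}, are undecidable.
\end{thm}

For a single horizon we use two standard problems \citep{ABKM}. A straight-line program starts from $a_0=1$ and forms $a_1,\dots,a_g$, each as the sum, difference or product of two earlier terms. PosSLP asks whether $a_g>0$, and EquSLP asks whether $a_g=0$.

\begin{thm}\label{cplx}
Let the input consist of rational matrices $A,B,C,D$, $Q\ge0$, $R>0$, $G\ge0$ and a horizon $N$ in unary. Let $\Phi(x)=Gx$. Under polynomial-time many-one reductions:
\begin{itemize}
\item[(i)] deciding whether $(P_N)_{12}>0$ is equivalent to PosSLP;
\item[(ii)] given also a rational linear map $\Lambda$, deciding whether \eqref{fb} has more than one solution is equivalent to EquSLP.
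\end{itemize}
Hardness holds already for $D=0$, $Q=I$, $R=I$ and $G>0$. If $C=D=0$, both problems can be solved in polynomial time.
\end{thm}

\begin{remark}
EquSLP is polynomial-time equivalent to identity testing for arithmetic circuits \citep{ABKM}. By \citet{KI}, a deterministic polynomial-time test in (ii) would therefore imply that $\mathrm{NEXP}\not\subset\mathrm{P/poly}$ or that the permanent has no arithmetic circuits of polynomial size.
\end{remark}

To prove these theorems we introduce \emph{layered systems}. Fix integers $p,s\ge1$, a number $\varepsilon>0$, Euclidean spaces $Y_j$ for $j\in\Z/p$, and linear maps $\Psi_j$. The state has $\ell=p(s+1)$ layers
\[
x^{j,i}\in Y_j^{2^i},\qquad j\in\Z/p,\quad 0\le i\le s .
\]
We call the factors $Y_j$ of a layer its \emph{slots}. The control has one block $u^j$ for each $j$. The dynamics are
\begin{equation}\label{lay}
\begin{aligned}
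x_{k+1}^{j,i}&=\varepsilon(x'+x''w_k),\quad\text{where }x_k^{j,i+1}=(x',x''),\quad i<s,\\
x_{k+1}^{j,s}&=\Psi_j(x_k^{j+1,0},u_k^j).
\end{aligned}
\end{equation}
This is of the form \eqref{state} with $D=0$. Let $Q=\chi I$ with $\chi\in\{0,1\}$, and let $R=\bigoplus_jR_j$.

A form $P$ is \emph{layered} if it is the sum, over all slots, of forms $\pi_{j,i}$ on $Y_j$ that depend only on the layer. For such a $P$, the expression $\mathcal Q_P$ splits into one term for each layer, and different terms involve different variables. So whenever $H(P)>0$, the next Riccati matrix is layered, with
\begin{equation}\label{step}
\begin{aligned}
\pi^+_{j,i+1}&=\chi|\cdot|^2+\varepsilon^2\pi_{j,i}\qquad(i<s),\\
\pi^+_{j+1,0}(x)&=\chi|x|^2+\min_u\Big\{R_j[u]+\sum_{\text{slots }\sigma}\pi_{j,s}\big(\Psi_j(x,u)_\sigma\big)\Big\}.
\end{aligned}
\end{equation}

In both of our constructions each $\pi_{j,i}$ carries a vector, called its \emph{signal}. A Riccati step moves the signal from $(j,i)$ to $(j,i+1)$, and applies a map $f_j$ on the way from $(j,s)$ to $(j+1,0)$. Put $f=f_{p-1}\circ\dots\circ f_0$. Suppose that layer $(j,i)$, with $0\le j<p$, starts with the signal $f_{j-1}\circ\dots\circ f_0(r)$. Then, by induction, its signal after $t$ steps is
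\begin{equation}\label{time}
f_{j-1}\circ\dots\circ f_0\big(f^{\lceil(t-h)/\ell\rceil}(r)\big),\qquad h=j(s+1)+i .
\end{equation}
If the $f_j$ are homogeneous and each step also introduces positive factors, then \eqref{time} holds up to a positive factor.

For the present section take $Y_j=\R\times\R^{d_j}$. The signal of a form
\[
\pi(\alpha,\beta)=a\alpha^2+2\alpha\langle r,\beta\rangle+W[\beta]
\]
is defined to be $r$. Every vector $r$ is the signal of the positive definite form
\begin{equation}\label{init}
\alpha^2+|\beta+\alpha r|^2 .
\end{equation}

\begin{lem}\label{mult}
Let $f_j:\R^{d_j}\to\R^{d_{j+1}}$, $j\in\Z/p$, be homogeneous quadratic maps with integer coefficients. Suppose that each has at most $2^{s-1}$ monomials, counted over all its components. There is a layered system of the form \eqref{data} such that, for every positive definite layered $P$, the signals $r_{j,i}$ satisfy
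\[
r^+_{j,i+1}=\varepsilon^2r_{j,i}\quad(i<s),\qquad r^+_{j+1,0}=c_j\,f_j(r_{j,s}),
\]
where $c_j>0$ is a scalar depending on $P$.
\end{lem}

\begin{proof}
The first identity is immediate from \eqref{step}. To define $\Psi_j$, write $x^{j+1,0}=(\alpha,\beta)$. For each monomial $c\,r_\mu r_{\mu'}$ in component $o$ of $f_j$, reserve a scalar control $u$ and two slots of layer $(j,s)$. Fill these slots with
\[
(\delta u,\,-\varepsilon c\,\alpha\,e_\mu)\qquad\text{and}\qquad(\delta u,\,\varepsilon\beta_o\,e_{\mu'}).
\]
Fill unused slots with zero. Let $\pi_{j,s}$ have parameters $(a,r,W)$, so that $a>0$. The monomial contributes to the braces in \eqref{step} the amount
\[
(1+2\delta^2a)u^2+2\delta\varepsilon u\,(\beta_or_{\mu'}-c\alpha r_\mu)
+\varepsilon^2\big(c^2W_{\mu\mu}\alpha^2+W_{\mu'\mu'}\beta_o^2\big).
\]
Its minimum over $u$ is
\[
-\frac{\delta^2\varepsilon^2}{1+2\delta^2a}\,(\beta_or_{\mu'}-c\alpha r_\mu)^2
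+\varepsilon^2\big(c^2W_{\mu\mu}\alpha^2+W_{\mu'\mu'}\beta_o^2\big).
\]
The only mixed term is $2c_j\,c\,r_\mu r_{\mu'}\,\alpha\beta_o$, with $c_j=\delta^2\varepsilon^2/(1+2\delta^2a)$. This factor is the same for all monomials, because all slots of the layer carry the same form. Summing over the monomials gives the second identity.
\end{proof}

The entries $a$ and $W$ evolve in a complicated way, but they affect a signal only through a common positive factor. This is why a strictly convex recursion can carry out exact arithmetic.

\begin{proof}[Proof of Theorem~\ref{univ}]
(i) Choose $p\ge1$ with $\deg F\le2^p$. Choose an integer $b>0$ that clears the denominators of $F$, and put
\[
f(z,z_0)=b\,z_0^{2^p}\big(F(z/z_0),1\big).
\]
This is a homogeneous map of degree $2^p$ with integer coefficients. Write $f=f_{p-1}\circ\dots\circ f_0$, where $f_0,\dots,f_{p-2}$ each list all products of two of their inputs, and $f_{p-1}$ is homogeneous quadratic with integer coefficients. Apply Lemma~\ref{mult} with $s$ large enough.

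Let $G(z)$ be layered, with the form \eqref{init} for $r=f_{j-1}\circ\dots\circ f_0(z,1)$ in layer $(j,i)$. All $P_t$ are then layered and positive definite. By \eqref{time}, the signal of $P_N$ in layer $(0,0)$ is a positive multiple of $(F^{\lceil N/\ell\rceil}(z),1)$.

Number the coordinates so that $\alpha$ and $\beta_1$ of that layer come first and second. Insert a third coordinate that is sent to zero at each step, enters no other equation, and has terminal weight $1$. Since $Q=I$, we get $P_Ne_3=e_3$.

(ii) Write $P_t=X_t/\lambda_t$, starting from $(X_0,\lambda_0)=(G,1)$. Put $\tilde H_t=\lambda_tR+B\T X_tB+D\T X_tD$. The Riccati step can be written as
\begin{equation}\label{hom}
\begin{aligned}
\lambda_{t+1}&=\lambda_t\det\tilde H_t,\\
X_{t+1}&=(\lambda_tQ+A\T X_tA+C\T X_tC)\det\tilde H_t-L(X_t)\T\adj(\tilde H_t)L(X_t).
\end{aligned}
\end{equation}
This recursion is polynomial. By induction, $\lambda_t>0$ and $\tilde H_t=\lambda_tH(P_t)>0$. Hence $(X_N)_{12}$ has the sign of $(P_N)_{12}$.
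\end{proof}

\begin{proof}[Proof of Theorem~\ref{undec}]
Apply Theorem~\ref{univ}(i) to $F_*$, and put $G_\nu=G(z_\nu)$. Part (i) follows from Lemma~\ref{mach}.

In (ii), a solution of \eqref{fix} must have the form $x_0=\vartheta(e_1+e_3)$. Since $P_N$ is symmetric and $P_Ne_3=e_3$, equation \eqref{fix} becomes
\[
\vartheta=\tanh\big((1-(P_N)_{12})\,\vartheta\big).
\]
This equation has one root if $(P_N)_{12}\ge0$, and three roots otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cplx}]
Determinants and adjugates have division-free circuits of polynomial size \citep{Ber}. Represent rationals as pairs of integers with positive denominators. Then \eqref{hom} gives straight-line programs of polynomial size for positive multiples of $(X_N)_{12}$ and of $\det(\lambda_NI-\Lambda X_N)$. By \eqref{fix}, the system has more than one solution exactly when this determinant vanishes. This reduces the two problems to PosSLP and EquSLP.

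Conversely, let $a_0,\dots,a_g$ be a straight-line program. Put $p=g+1$ and $d_j=j+1$ for $0\le j\le g$. For $j<g$ define
\[
f_j(r_0,\dots,r_j)=(r_0r_0,\dots,r_0r_j,\ r_{\rm new}).
\]
Here $r_{\rm new}$ is $r_0(r_\mu\pm r_{\mu'})$ if $a_{j+1}=a_\mu\pm a_{\mu'}$, and $r_\mu r_{\mu'}$ if $a_{j+1}=a_\mu a_{\mu'}$. Close the cycle with $f_g(r)=r_0r_g$. Then $f(1)=a_g$.

Each $f_j$ has at most $g+2$ monomials, so the system of Lemma~\ref{mult} has polynomial size. Take $\varepsilon=\delta=1$. Start from the forms \eqref{init}, with signal $1$ in layer $(0,0)$ and signal $0$ elsewhere. Order the coordinates and insert a third one as before. For $N=\ell$, the entry $(P_N)_{12}$ is a positive multiple of $a_g$. This proves (i).

For (ii), take $\Lambda(y)=\langle e_3-e_2,y\rangle(e_1+e_3)$. Then \eqref{fix} reduces to $(P_N)_{12}\vartheta=0$, which has a nonzero root exactly when $a_g=0$.

If $C=D=0$, then $P_N[\xi]$ is the minimum of a strictly convex quadratic function of $Nm$ real variables, whose coefficients have polynomial bit size. Gaussian elimination computes $P_N$ in polynomial time.
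\end{proof}

\section{Applications in Linear Quadratic Problems}\label{lq}

\subsection{Forward LQ problem with positive definite weights}

We return to the planner of the introduction.

\medskip\noindent\textbf{Problem (FLQ$_\pm$).} Minimize $J_N^G(\xi;u)$ over $u\in\mathbb U$ and $\xi\in\{e_1+e_2,\,e_1-e_2\}$.

\begin{cor}
Take the system and the weights $G_\nu$ of Theorem~\ref{undec}. For every $\nu$ and $N$, Problem \emph{(FLQ$_\pm$)} has a unique optimal pair, and the optimal initial state changes at most once as $N$ increases. There is no computable function $N(\nu)$ such that the optimal initial state is the same for all $N\ge N(\nu)$.
\end{cor}

\begin{proof}
By \eqref{sq}, each $\xi$ has a unique optimal control, with cost $P_N[\xi]$. Moreover,
\[
P_N[e_1+e_2]-P_N[e_1-e_2]=4(P_N)_{12}.
\]
The first assertion now follows from Theorem~\ref{undec}(i). Suppose that $N(\nu)$ were computable. The sign of $(P_N)_{12}$ does not depend on $\varepsilon$ and $\delta$, so we could compute it at $N=N(\nu)$ in rational arithmetic. This would decide $\K$.
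\end{proof}

\subsection{Forward LQ problem with a negative terminal weight}

We now keep the initial state fixed and relax the monotonicity of $\Phi$. Let $D=0$, $Q=0$ and $R=I$. The \emph{energy-to-peak gain} of an output matrix $S$ is defined, for $x_0=0$, by
\[
\gamma(S)^2=\sup_{N\ge1}\ \sup_{u\ne0}\ \frac{\E|Sx_N|^2}{\E\sum_{k<N}|u_k|^2}.
\]
With $G=-S\T S$, we have $\gamma(S)\le1$ if and only if $J_N^G(0;\cdot)\ge0$ for all $N$.

If $C=0$ and $A$ is stable, then $\gamma(S)^2$ is the largest eigenvalue of $S\mathcal WS\T$, where $\mathcal W=A\mathcal WA\T+BB\T$ is the controllability Gramian. This is the discrete form of a formula of \citet{Wil}. In that case the condition $\gamma(S)\le1$ is decidable and semialgebraic. Both properties can fail in the presence of noise.

\begin{thm}\label{gain}
Let $D=0$, $Q=0$ and $R=I$. There are fixed rational matrices $A,B,C$, for which the uncontrolled system is exponentially mean-square stable, and a computable sequence of rational square matrices $S_\nu$, such that the following holds with $G=-S_\nu\T S_\nu$.
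\begin{itemize}
\item[(i)] If $\nu\notin\K$, then $\gamma(S_\nu)\le1$. Moreover, \eqref{fb} is uniquely solvable for every $N$, every constant $\Lambda$, and every $\Phi$ satisfying Assumption~\ref{a1} and \eqref{low}.
\item[(ii)] If $\nu\in\K$, then $\gamma(S_\nu)>1$. Moreover, for every large $N$, uniqueness fails for $\Lambda\equiv0$ and some linear $\Phi$ satisfying \eqref{low}.
\item[(iii)] For this system, the set $\{S\in\R^{n\times n}:\gamma(S)\le1\}$ is not semialgebraic.
\end{itemize}
\end{thm}

In particular, no finite system of linear matrix inequalities characterizes the condition $\gamma(S)\le1$ for this system, even with auxiliary variables. The signals of Section~\ref{main} do not affect convexity, so the proof needs a different encoding.

\begin{lem}\label{ker}
Let $F$ be a polynomial map of $\R^d$ with rational coefficients, and let $D=0$, $Q=0$, $R=I$. There are rational $A,B,C$, with exponentially mean-square stable uncontrolled dynamics, and a square matrix $S(z)$, polynomial in $z$ with rational coefficients, such that the following holds for $z\in[-1,1]^d$ and $G=-S(z)\T S(z)$.
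\begin{itemize}
\item[(a)] If the orbit of $z$ stays in $[-1,1]^d$, then $J_N^G(0;\cdot)$ is coercive for every $N$.
\item[(b)] If the orbit leaves $[-2,2]^d$, then $J_N^G(0;\cdot)$ takes a negative value for every large $N$.
\end{itemize}
\end{lem}

\begin{proof}
We first construct a system with a positive diagonal rational $R$, and normalize $R$ at the end.

\emph{Step 1: the circuit.} Append to $z$ a vector $\mathbf c$ that consists of $0$ and the coefficients of $F$. We can write the map $(z,\mathbf c)\mapsto(F(z),\mathbf c)$ as $f_{p-1}\circ\dots\circ f_0$, where each component of each $f_j:\R^{d_j}\to\R^{d_{j+1}}$ is the sum or the product of two coordinates. Values are carried forward by adding $0$. We call these components \emph{gates}.

Let the integer $\bar r\ge1$ bound all values that occur in this computation for $z\in[-1,1]^d$. Put $V=2(1+\bar r^2)$, and choose an integer $\kappa$ with $\kappa^2\ge3V\ge12$.

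Use a layered system with $\varepsilon=1$, $\chi=0$, $Y_j=(\R^2)^{d_j}$ and $s$ large. On $Y_j$ consider the forms
\begin{equation}\label{forms}
\pi=\Pi-|\cdot|^2,\qquad\Pi=\sum_\mu\frac{(\beta_\mu-r_\mu\alpha_\mu)^2}{v_\mu},\qquad v_\mu>0,
\end{equation}
where $(\alpha_\mu,\beta_\mu)$ is the $\mu$-th $\R^2$ component. The signal is $r$. The first line of \eqref{step} leaves $(r,v)$ unchanged.

\emph{Step 2: gates.} Consider a gate of $f_j$ with inputs $\mu,\mu'$. Let $(\alpha,\beta)$ be the corresponding output component of $x^{j+1,0}$. Give the gate three controls $(u_1,u_2,\tau)$ and two slots of layer $(j,s)$. Put
\[
\tilde\alpha=u_1+\alpha/c_1,\qquad\tilde\beta=u_2+\beta/c_2,\qquad\omega_i=1-1/c_i\in(0,1),
\]
with $c_1,c_2$ as in the table below. Fill component $\mu$ of the first slot and component $\mu'$ of the second as shown, and put zero in their other components.
\[
\begin{array}{c|c|c|c}
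&\text{first slot}&\text{second slot}&(c_1,c_2)\\\hline
\text{sum}&\kappa(\tilde\alpha,\tilde\beta/2+\tau)&\kappa(\tilde\alpha,\tilde\beta/2-\tau)&(2\kappa^2,\kappa^2/2)\\
\text{product}&\kappa(\tilde\alpha,\tau)&\kappa(\tau,\tilde\beta)&(\kappa^2,\kappa^2)
\end{array}
\]
In both cases the two slots have total squared norm $c_1\tilde\alpha^2+c_2\tilde\beta^2+2\kappa^2\tau^2$. Give the three controls the weights $c_1+1/\omega_1$, $c_2+1/\omega_2$ and $2\kappa^2$. We have
\[
(c_1+1/\omega_1)u_1^2-c_1\tilde\alpha^2=(\tilde\alpha-\alpha)^2/\omega_1-\alpha^2,
\]
and similarly for $u_2$. So the gate contributes to the braces in \eqref{step} the amount
\begin{equation}\label{gate}
\frac{(\tilde\alpha-\alpha)^2}{\omega_1}+\frac{(\tilde\beta-\beta)^2}{\omega_2}
+\Pi(\text{first slot})+\Pi(\text{second slot})-\alpha^2-\beta^2 .
\end{equation}
This is strictly convex in $(u_1,u_2,\tau)$.

Recall that the minimum of $\sum_i\epsilon_i^2/v_i$ subject to $\sum_ib_i\epsilon_i=b$ is $b^2/\sum_ib_i^2v_i$. Apply this first to the minimization over $\tau$. The two $\Pi$-terms become $(\tilde\beta-r^+\tilde\alpha)^2/\tilde v$, where
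\[
(r^+,\kappa^2\tilde v)=
\begin{cases}
(r_\mu+r_{\mu'},\ v_\mu+v_{\mu'})&\text{for a sum},\\
(r_\mu r_{\mu'},\ r_{\mu'}^2v_\mu+v_{\mu'})&\text{for a product}.
\end{cases}
\]
Apply it again to the minimization over $\tilde\alpha,\tilde\beta$. The minimum of \eqref{gate} is
\begin{equation}\label{var}
\frac{(\beta-r^+\alpha)^2}{v^+}-\alpha^2-\beta^2,\qquad v^+=\tilde v+\omega_2+(r^+)^2\omega_1>0 .
\end{equation}
Thus the gates preserve the shape \eqref{forms} and apply $f_j$ to the signal.

\emph{Step 3: tests.} For each of the $d$ coordinates $\mu$ of $z$, reserve one more slot of layer $(0,s)$ and two more controls $\tau_1,\tau_2$, with weights $\kappa^2+4$ and $\kappa^2-1$. Put $\kappa(\tau_1,\tau_2)$ in component $\mu$ of this slot. All remaining components and slots are zero. The contribution of the test is
\begin{equation}\label{test}
\frac{\kappa^2}{v_\mu}(\tau_2-r_\mu\tau_1)^2+4\tau_1^2-\tau_2^2 .
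\end{equation}
It involves neither the state nor any other control. Hence \eqref{ric} holds with $P_{t+1}$ obtained by minimizing over the gate controls and setting the test controls to zero, whatever the signature of \eqref{test}. The matrix $H(P_t)$ is the direct sum of a positive definite gate part and the forms \eqref{test}.

\emph{Step 4: the terminal weight.} Give layer $(j,i)$ the initial signal $r=f_{j-1}\circ\dots\circ f_0(z,\mathbf c)$. On component $\mu$ of each of its slots, let $S(z)$ act as
\[
I-V^{-1}g_\mu g_\mu\T,\qquad g_\mu=(-r_\mu,1)\T .
\]
For $z\in[-1,1]^d$, the matrix $G=-S(z)^2$ is layered of the shape \eqref{forms}, with
\[
\frac1{v_\mu}=\frac1V\Big(2-\frac{1+r_\mu^2}{V}\Big)\ge\frac1V .
\]
Steps 2 and 3 give a Riccati sequence for all $t$, and its signals obey \eqref{time}.

In case (a), all signals are bounded by $\bar r$. If all $v_\mu\le V$, then $\tilde v\le(1+\bar r^2)/3$, and \eqref{var} gives $v^+\le\frac43(1+\bar r^2)\le V$. So $v_\mu\le V$ at all times. In each test we therefore have $\kappa^2/v_\mu\ge3$ and $|r_\mu|\le1$. Since $\tau_2^2\le2(\tau_2-r_\mu\tau_1)^2+2\tau_1^2$, the form \eqref{test} is positive definite. Thus $G$ is $N$-regular for every $N$, and Lemma~\ref{std}(ii) gives coercivity.

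In case (b), by \eqref{time}, some test has $|r_\mu|>2$ at some step $t$. At $(\tau_1,\tau_2)=(1,r_\mu)$, the form \eqref{test} equals $4-r_\mu^2<0$. By \eqref{spike}, the cost takes a negative value for every $N>t$.

\emph{Step 5: stability and normalization.} Let $u=0$. The first line of \eqref{lay} transfers the second moment of a layer unchanged to the preceding layer. A gate sends $(\alpha,\beta)$ to slots of total squared norm $\alpha^2/c_1+\beta^2/c_2\le(\alpha^2+\beta^2)/6$. Hence $\E|x_{k+\ell}|^2\le\frac16\E|x_k|^2$.

Every positive rational is a finite sum of squares of rationals. So $R^{-1}=TT\T$ for some rational rectangular matrix $T$. This matrix is surjective, and $T\T RT$ is the orthogonal projection onto $(\ker T)^\perp$. Therefore
\[
|\tilde u|^2=R[T\tilde u]+|\tilde u-T\T RT\tilde u|^2 .
\]
Replacing $(B,R)$ by $(BT,I)$ thus preserves both coercivity and the existence of negative values.
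\end{proof}

\begin{proof}[Proof of Theorem~\ref{gain}]
Let $\psi(\sigma)=3\sigma^2-2$. Apply Lemma~\ref{ker} to the map $F(z,\sigma)=(F_*(z),\psi(\sigma))$ of $\R^4$, and put $S_\nu=S(z_\nu,1)$. Note that $\psi(1)=1$. Parts (i) and (ii) follow from Lemmas~\ref{std}, \ref{mach} and~\ref{ker}. In (ii), the map $x\mapsto\theta Gx$ satisfies \eqref{low} because $G\le0$ and $\theta\le1$.

For (iii), fix $\nu\notin\K$. An orbit of $\psi$ that leaves $[-1,1]$ tends to infinity. By Lemma~\ref{ker},
\[
\mathcal C:=\{\sigma\in[-1,1]:\gamma(S(z_\nu,\sigma))\le1\}
=\{\sigma:\psi^t(\sigma)\in[-1,1]\text{ for all }t\ge0\}.
\]
Each point of $[-1,1]$ has two distinct preimages in $[-1,1]$. So $\mathcal C$ contains $2^t$ points of $\psi^{-t}(1)$ for every $t$, and is infinite. Also $\psi(\mathcal C)\subset\mathcal C$ and $|\psi'|\ge2\sqrt3$ on $\mathcal C$, so $\mathcal C$ contains no interval. Such a subset of $\R$ is not semialgebraic. Since $\sigma\mapsto S(z_\nu,\sigma)$ is polynomial, $\{S:\gamma(S)\le1\}$ is not semialgebraic either.
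\end{proof}

\section{Conclusion}\label{con}

Domination-monotonicity gives a unique solution on each horizon, but the dependence of that solution on the horizon can encode arbitrary computation. This happens for constant coefficients, positive definite weights, stable dynamics and a single noise. When the monotonicity of either boundary map is relaxed, solvability on every horizon becomes undecidable in the forms stated in Theorems~\ref{undec} and~\ref{gain}.

The dimensions in these two theorems are fixed, but we have not estimated them. The constructions rely on exact data and do not rule out efficient approximation.

One case remains open: unique solvability on every horizon for a single system \eqref{fb} in which both $\Lambda$ and $\Phi$ are linear. By Theorem~\ref{univ} and the linear $\Lambda$ in the proof of Theorem~\ref{cplx}, this is at least as hard as deciding whether a coordinate of a polynomial orbit ever vanishes. That problem is posed as open in \citet{Pos}. It would also be of interest to find the smallest state dimension in which undecidability occurs.

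\end{document}
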